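# Identification by heteroskedasticity in structural smooth transition vector autoregressive models with a time-varying impact matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that heteroskedasticity identifies structural smooth transition vector autoregressive models whose impact matrix is a weighted sum of regime-specific matrices. The shocks may be Gaussian, and their variances may be arbitrary unknown functions of the same weights that move the impact matrix. For each variance function and almost all regime matrices, a shock is identified if and only if its variance is proportional to that of no other shock, with one exception. If there are two regimes and exactly two groups of proportional variances, and the ratio between the groups is linear-fractional in the transition weight, then identification also requires that $B_1^{-1}B_2$ has no real eigenvalue. In particular, with three or more variables, the condition for identifying all the shocks is the same as under a constant impact matrix.

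## 1 Introduction

The covariance matrix of macroeconomic innovations can change because the shocks change in size or because they are transmitted differently. Both changes may well have the same source, such as the state of the business cycle. Identification by heteroskedasticity usually separates them by assuming that the impact matrix is constant (Sentana and Fiorentini, 2001; Rigobon, 2003; Lanne, Lütkepohl, and Maciejowska, 2010; Lütkepohl and Netšunajev, 2017; Lewis, 2021). A shock is then identified exactly when its variance is proportional to no other. Milunovich (2026) gives a unified account of this criterion.

Virolainen (2024) regards constant relative impact effects as a major drawback in nonlinear models and turns to non-Gaussianity for that reason. In the structural smooth transition vector autoregressive (STVAR) model of that paper, the impact matrix is $\sum_m\alpha_{m,t}B_m$ and the shocks have unit variances. We ask what happens when this impact matrix is kept and the shock variances are left unrestricted. Can second moments distinguish volatility from transmission when the same transition drives both?

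Earlier results that combine heteroskedasticity with changing impact effects draw on other information. Bacchiocchi and Fanelli (2015) and Bacchiocchi and Kitagawa (2024) restrict the regime-specific coefficients. Camehl and Woźniak (2025) use changes in volatility within a regime, where the impact matrix is fixed. Duffy and Mavroeidis (2026) allow a nonlinear contemporaneous map, but it does not depend on the predetermined variables that drive the variances. In signal processing, Yeredor (2003) separates linearly time-varying mixtures by using the serial correlation of stationary sources, which structural shocks lack. To our knowledge, no earlier result covers unrestricted regime matrices together with unrestricted variance functions of the same weights.

We give a necessary and sufficient condition for the identification of each shock. It holds for any number of variables and regimes, for every variance function, and for almost all regime matrices. The classical criterion remains valid except in one explicit case, in which we construct the equivalent models. That case arises in a natural specification: a single heteroskedastic shock whose variance is linear in the transition weight.

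The difficult variance functions are those that are rational in the weights, as in Lütkepohl and Netšunajev (2017). We handle them by bounding the dimension of a family of orthogonal polynomial frames. Comparing factorizations of a matrix polynomial at the zeros of its determinant is an established idea (see Hanselka and Sinn, 2019), as is proving generic uniqueness by counting dimensions (e.g., Domanov and De Lathauwer, 2016). The additional difficulty here is an unknown diagonal function in the middle of the factorization.

Section 2 presents the model. Section 3 states the identification results and applies them to common variance specifications, and Section 4 concludes. The dimension bound and the proofs are in the appendices.

## 2 Structural STVAR models with heteroskedastic shocks

Let $y_t$ have dimension $d\ge2$, and let $\mathcal F_{t-1}$ denote the information available at time $t-1$. We consider the model with $M\ge2$ regimes

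$$y_t=\sum_{m=1}^M\alpha_{m,t}\Big(\phi_m+\sum_{i=1}^pA_{m,i}y_{t-i}\Big)+u_t,\qquad u_t=B(\alpha_t)e_t,\qquad B(\alpha)=\sum_{m=1}^M\alpha_mB_m,\tag{2.1}$$

where the weights $\alpha_t=(\alpha_{1,t},\dots,\alpha_{M,t})$ are nonnegative and sum to one. The shocks satisfy

$$E[e_t\mid\mathcal F_{t-1}]=0,\qquad \operatorname{Cov}(e_t\mid\mathcal F_{t-1})=\Lambda(\xi_t)=\operatorname{diag}(\lambda_1(\xi_t),\dots,\lambda_d(\xi_t)).\tag{2.2}$$

Here $\xi_t$ is an observed $\mathcal F_{t-1}$-measurable state, such as the vector of lags, and the $\lambda_j$ are unknown positive measurable functions. The shocks need not be independent or non-Gaussian. A *form* will mean a homogeneous polynomial in $\alpha$.

**Assumption 1.**

(i) The distribution of $\xi_t$ has the same null sets as a fixed measure $\mu$, and $\alpha_t=\alpha(\xi_t)$ for a known function $\alpha(\cdot)$.

(ii) For every nonzero form $P$, we have $P(\alpha(\xi))\ne0$ for $\mu$-almost every $\xi$.

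For $M=2$, Condition (ii) says that the transition weight has no atoms. For general $M$, it holds if the weights have a density on the simplex.

Treating the weights as known is harmless when the conditional mean identifies them. This is so for the logistic weights $\alpha_{2,t}=[1+\exp\{-\gamma(z_t-c)\}]^{-1}$ when the lags have a positive density and the regimes have different mean parameters (cf. Virolainen, 2024, Lemma 2). Indeed, for generic values of the other lags, the conditional mean is meromorphic in $z_t$ with poles at $c+(2k+1)\pi\mathrm i/\gamma$, $k\in\mathbb Z$.

## 3 Structural STVAR models identified by heteroskedasticity

### 3.1 Equivalent structures

A *structure* is a pair $(B,\Lambda)$ as in (2.1) and (2.2) with $\det B(\alpha)\not\equiv0$. It implies the conditional covariance matrix

$$\Omega(\xi)=B(\alpha(\xi))\,\Lambda(\xi)\,B(\alpha(\xi))'.$$

Two structures are *equivalent* if they imply the same $\Omega$ almost everywhere. For conditionally Gaussian shocks, this is observational equivalence. Competing structures may have any variance functions, even when the true ones have a simple parametric form.

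Let $b_j(\alpha)$ be the $j$th column of $B(\alpha)$. Shock $j$ is *identified* if, in every equivalent structure $(\tilde B,\tilde\Lambda)$, some column of $\tilde B(\cdot)$ is a constant multiple of $b_j(\cdot)$. The impact effects are then determined in all regimes up to one common scale. The shock and its variance are also determined up to scale, because $\lambda_j^{-1}=b_j'\Omega^{-1}b_j$ and $e_{jt}=\lambda_jb_j'\Omega^{-1}u_t$.

Shocks $j$ and $l$ belong to the same *group* if $\lambda_j/\lambda_l$ is constant almost everywhere. Let $K$ be the number of groups and $d_1,\dots,d_K$ their sizes. We call a structure *rigid* if every equivalent structure satisfies $\tilde B_m=B_mC$, $m=1,\dots,M$, for a single constant matrix $C$. For rigid structures, the classical argument applies (cf. Milunovich, 2026, Lemma 1). We record it as a lemma and recall the proof in Appendix B.1.

**Lemma 1.** *Under Assumption 1, a shock that is not alone in its group is not identified. If the structure is rigid, every shock that is alone in its group is identified.*

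The question is therefore whether a time-varying transformation of the shocks can be concealed by changing their variance functions.

### 3.2 Identification of the shocks

The first result, proven in Appendix B.2, gives an explicit sufficient condition for rigidity.

**Proposition 1.** *Suppose Assumption 1 and the following conditions hold:*

*(a) $B_1$ is invertible, and no real or complex eigenvector of $B_1^{-1}B_m$, $m=2,\dots,M$, has a zero entry;*

*(b) some ratio $\lambda_j/\lambda_l$ is not almost everywhere equal to a rational function of $\alpha(\xi)$.*

*Then $(B,\Lambda)$ is rigid.*

Condition (a) holds for almost all regime matrices and does not involve $\Lambda$. Condition (b) needs to hold for only one pair of shocks. It fails, however, if the variances or standard deviations are weighted sums of regime-specific values.

To cover all variance functions, we call $\Lambda$ *exceptional* if $M=2$ and either $K=1$, or $K=2$ and the ratio of variances from the two groups is almost everywhere of the form

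$$\frac{\kappa_1\alpha_1+\kappa_2\alpha_2}{\kappa_3\alpha_1+\kappa_4\alpha_2}$$

with constant coefficients. Our main result is proven in Appendix B.3.

**Theorem 1.** *Suppose Assumption 1 holds, and fix any variance function $\Lambda$. For almost every $[B_1:\dots:B_M]\in\mathbb R^{d\times dM}$, the following statements hold.*

*(i) If $\Lambda$ is exceptional and $B_1^{-1}B_2$ has a real eigenvalue, the structure is not rigid and no shock is identified.*

*(ii) In every other case, the structure is rigid, and a shock is identified if and only if its variance is proportional to that of no other shock.*

A variance function with $K\ge3$ or $M\ge3$ is never exceptional, which gives the following.

**Corollary 1.** *Suppose Assumption 1 holds and that $d\ge3$ or $M\ge3$. For each $\Lambda$ and almost every $[B_1:\dots:B_M]$, all the shocks are identified if and only if no two of their variances are proportional.*

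When all the shocks are identified, the conditional moment restrictions

$$E\big[(B(\alpha_t)^{-1}u_t)_j\,(B(\alpha_t)^{-1}u_t)_l\mid\xi_t\big]=0,\qquad j\ne l,\tag{3.1}$$

determine $B_1,\dots,B_M$ up to one common reordering and rescaling of the columns. In particular, they match the shocks across regimes without a model for the variances.

The null set in Theorem 1 cannot in general be chosen independently of $\Lambda$. To see this, let $d=M=2$ and let $B$ be invertible on the simplex. Take any $\tilde B$ close to $B\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ and put $S=B^{-1}\tilde B$. The positive ratio $\lambda_2/\lambda_1=-S_{21}S_{22}/(S_{11}S_{12})$ makes $S'\Lambda^{-1}S$ diagonal, so $\tilde B$ belongs to an equivalent structure.

### 3.3 Common variance specifications and the exceptional case

Let $M=2$ and write $s=\alpha_2$. The variances of Lütkepohl and Netšunajev (2017) are $\lambda_j=1-s+s\omega_j$. If the $\omega_j$ take at least three distinct values, every shock with a unique $\omega_j$ is identified for almost all $B_1,B_2$. Their assumption $B_1=B_2$ can thus be dropped.

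Suppose instead that one shock is heteroskedastic and all the others are homoskedastic. If its standard deviation or log variance is affine in $s$, the shock is identified for almost all $B_1,B_2$. If its variance is affine in $s$, then $\Lambda$ is exceptional. When $d$ is odd, a real eigenvalue always exists, so the shock is then unidentified for almost all $B_1,B_2$.

For a bivariate example of the failure, consider

$$B=\begin{bmatrix}3+3s&s\\2s&3+2s\end{bmatrix},\qquad \Lambda=\operatorname{diag}(1,\,1+s),$$

$$\tilde B=\begin{bmatrix}1+s&3+2s\\1+2s&-3\end{bmatrix},\qquad \tilde\Lambda=\operatorname{diag}\Big(\frac{(3+s)^2}{2+s},\,\frac{1+s}{2+s}\Big).$$

Multiplication gives $B\Lambda B'=\tilde B\tilde\Lambda\tilde B'$ for all $s\in[0,1]$. Both impact matrices are invertible throughout the transition, and the variances are nonproportional in both structures. Yet the two structures have no shock in common.

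## 4 Conclusion

Identification by heteroskedasticity does not require constant relative impact effects in structural STVAR models. For almost all regime matrices, the weighted-sum specification separates changes in transmission from arbitrary changes in volatility, apart from the case described in Theorem 1(i).

The identifying information comes from the periods in transition and from the assumed form of the impact matrix in those periods. With threshold weights and regime-specific constant variances, each regime can be rotated separately and no shock is identified. One should therefore expect weak identification when transitions are fast. Our results concern population identification, and we leave inference based on (3.1) to future work.

## Appendix A: Orthogonal polynomial frames

We use three standard facts about semialgebraic sets (Bochnak, Coste, and Roy, 1998, Chapters 2 and 9).

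- The dimension of a set is at most the dimension of its image under a semialgebraic map plus the largest dimension of a fiber.
- A set of dimension $r$ contains a smooth manifold of dimension $r$.
- A set of less than full dimension has Lebesgue measure zero.

In this appendix, forms have two variables, and their roots are points of the complex projective line. Let

$$G=\operatorname{diag}(g_1I_{d_1},\dots,g_KI_{d_K}),\tag{A.1}$$

where the $g_a$ are pairwise nonproportional real forms of a common degree, all positive at some real point $\alpha_0$. We call the $K$ blocks of coordinates groups.

A *frame of type* $(n_1,\dots,n_d)$ is a matrix $X=[x_1:\dots:x_d]$ such that $x_i$ consists of real forms of degree $n_i$, $\det X\not\equiv0$, and $X'GX$ is diagonal. Write $n=\sum_in_i$, and let $U$ be the span of the columns of degree zero. The frame is *reduced* if $U$ contains no nonzero vector supported on a single group.

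**Lemma A.1.** *If $K\ge2$, $d\ge3$, and $1\le n\le d$, the reduced frames of a given type form a semialgebraic set of dimension less than $d+(d-1)n$.*

The proof needs a local estimate. Let $\mathcal O=\mathbb C[[\tau]]$, and let $\mathcal P=\mathbb C((\tau))/\mathcal O$ be the module of polar parts of Laurent series. Its finite-dimensional submodules are $\mathcal P_l=\tau^{-l}\mathcal O/\mathcal O$, $l\ge0$, with $\dim\mathcal P_l=l$. Dimensions of spaces of polar parts are taken over $\mathbb C$.

**Lemma A.2.** *Let $T\subset\mathcal P^k$ be an $\mathcal O$-submodule of finite dimension $\rho$, and let $\varepsilon_1,\dots,\varepsilon_k$ be units of $\mathcal O$. Consider the $k\times k$ matrices $P$ with rows in $T$ such that $\varepsilon_jP_{ji}+\varepsilon_iP_{ij}=0$ for all $i,j$. They form a space of dimension at most*

$$\min\{(k-1)\rho/2,\ \rho(\rho-1)/2\}.$$

*If the dimension equals $(k-1)\rho/2$, then $T=\mathcal P_l^k$ for some $l$.*

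*Proof.* Put $T^0=T$. Given $T^{j-1}$, let $l_j$ be the largest pole order occurring in it. Relabel the coordinates $j,\dots,k$ so that this order occurs in coordinate $j$, and put $T^j=\{h\in T^{j-1}:h_j=0\}$. The projection of $T^{j-1}$ on coordinate $j$ is $\mathcal P_{l_j}$. Hence $l_1\ge\dots\ge l_k$, $\sum_jl_j=\rho$, and $\dim T^j=\sum_{i>j}l_i$.

If the first $j-1$ rows of $P$ vanish, the skew relations put row $j$ in $T^j$. The dimension in question is therefore at most

$$\sum_j\dim T^j=\sum_j(j-1)l_j\le(k-1)\rho/2,$$

by Chebyshev's sum inequality. Equality requires all the $l_j$ to equal some $l$. In that case $T\subset\mathcal P_l^k$ and the dimensions agree. Applying the same inequality to the nonzero $l_j$, of which there are at most $\rho$, gives the other bound. ∎

*Proof of Lemma A.1.* Call the roots of $\det G$ *special*. The form $\Delta=\det X$ has degree $n$.

**Part 1: Reduction to a linear problem.** First set aside the frames $X=DX_0$, where $X_0$ is constant and $D$ is a diagonal matrix of linear forms with special roots. They occur only if $n=d$. Up to finitely many choices, such a frame is determined by $X(\alpha_0)$, whose columns are orthogonal with respect to $G(\alpha_0)$. These frames thus have dimension at most $d+d(d-1)/2<d+(d-1)n$.

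Partition the remaining frames by the number $N$ of distinct nonspecial roots of $\Delta$. Map each frame to $(q_1,\dots,q_d)$, where $q_i=x_i'Gx_i$. We have $\prod_iq_i=\Delta^2\det G$. Up to finitely many choices, the $q_i$ are therefore determined by $d$ scalars and a conjugation-invariant set of $N$ roots. So the image has dimension at most $d+N$.

If $\dot X$ is tangent to a fiber at $X$, then $H=\dot XX^{-1}$ satisfies

$$GH+H'G=0.\tag{A.2}$$

Let $\mathcal H$ be the complex space of all $H=\dot XX^{-1}$ satisfying (A.2), where column $i$ of $\dot X$ consists of complex forms of degree $n_i$. It suffices to show that

$$N+\dim\mathcal H<(d-1)n.\tag{A.3}$$

The entries of $H$ are rational functions on the projective line, with poles only at roots of $\Delta$. If $H$ has no poles, it is constant. By (A.2) and nonproportionality of the $g_a$, it is then block diagonal and skew-symmetric. Let $\Pi_\zeta$ be the space of polar parts of the elements of $\mathcal H$ at a root $\zeta$ of $\Delta$. We obtain

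$$\dim\mathcal H\le\sum_a\frac{d_a(d_a-1)}2+\sum_\zeta\dim\Pi_\zeta.\tag{A.4}$$

**Part 2: The polar parts of the rows.** Let $\zeta$ have multiplicity $m_\zeta$, so that $\sum_\zeta m_\zeta=n$. Dehomogenize near $\zeta$, with local coordinate $\tau$. The polar part of each row of $H$ lies in

$$T_\zeta=\mathcal O^{1\times d}X^{-1}/\mathcal O^{1\times d}\subset\mathcal P^d,$$

which has dimension $m_\zeta$ by the Smith normal form. Let $T_{a,\zeta}$ be its projection on group $a$, and put $\rho_{a,\zeta}=\dim T_{a,\zeta}$. Then $\rho_{a,\zeta}\le m_\zeta\le\sum_b\rho_{b,\zeta}$. We claim that

$$\sum_\zeta\rho_{a,\zeta}\ge d_a\quad\text{for every }a.\tag{A.5}$$

Since $T_{a,\zeta}$ is closed under multiplication by $\tau$, every coefficient vector of one of its elements is the $\tau^{-1}$ coefficient of another. These vectors therefore span a space of dimension at most $\rho_{a,\zeta}$. If (A.5) fails, some nonzero $u\in\mathbb C^d$ supported on group $a$ satisfies $hu=0$ for all $h\in T_\zeta$ and all $\zeta$.

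For each $i$ and every form $f$ of degree $n_i$, the rational function $f\cdot(X^{-1}u)_i$ then has no poles and is constant. This forces $(X^{-1}u)_i$ to be zero if $n_i\ge1$ and constant if $n_i=0$. So the real and imaginary parts of $u$ lie in $U$, which contradicts reducedness.

**Part 3: A bound at each root.** Let $\chi_\zeta=0$ if $\zeta$ is special and $\chi_\zeta=1$ otherwise. Suppressing the index $\zeta$, we show that

$$\chi+\dim\Pi\le(d-1)m-\sum_a\frac{d_a-1}2\rho_a.\tag{A.6}$$

If $\zeta$ is nonspecial, the diagonal entries of $G$ are units. By (A.2) and Lemma A.2, the left side of (A.6) is at most $1+m(m-1)/2$. Since $\rho_a\le m$ and $K\ge2$, the right side is at least $(d+K-2)m/2\ge dm/2$. Moreover, $1\le m\le d$ gives

$$\frac{dm}2-\frac{m(m-1)}2=\frac{m(d+1-m)}2\ge\frac d2>1.$$

Thus (A.6) holds strictly at nonspecial roots.

If $\zeta$ is special, consider the $d_a$ rows of a polar part that belong to group $a$. Their diagonal block is skew-symmetric by (A.2) and has rows in $T_a$. By Lemma A.2, it ranges over a space of dimension at most $(d_a-1)\rho_a/2$. If this block vanishes, each of the rows lies in the kernel of $T\to T_a$, which has dimension $m-\rho_a$. Therefore

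$$\dim\Pi\le\sum_a\Big[d_a(m-\rho_a)+\frac{d_a-1}2\rho_a\Big]=dm-\sum_a\rho_a-\sum_a\frac{d_a-1}2\rho_a,$$

and (A.6) follows from $\sum_a\rho_a\ge m$. Equality requires $\sum_a\rho_a=m$ and equality in Lemma A.2 for each group. In that case, for some integers $l_{a,\zeta}\ge0$,

$$T_\zeta=\bigoplus_a\mathcal P_{l_{a,\zeta}}^{\,d_a}.\tag{A.7}$$

**Part 4: Summation.** Summing (A.6) over $\zeta$ and using (A.4) and (A.5) gives $N+\dim\mathcal H\le(d-1)n$. Suppose equality holds. Then all the roots of $\Delta$ are special and satisfy (A.7). By the definition of $T_\zeta$, every row of $X$ in group $a$ vanishes at $\zeta$ to order at least $l_{a,\zeta}$.

Put $l_a=\sum_\zeta l_{a,\zeta}$. Then $l_a\ge1$ by (A.5), while $\sum_ad_al_a=n\le d$. Hence $n=d$ and every $l_a=1$. Each row of $X$ vanishes somewhere, so a column of degree zero would be zero. All the $n_i$ therefore equal one, and $X=DX_0$ is among the frames set aside in Part 1. This contradiction proves (A.3). ∎

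## Appendix B: Proofs

We order the shocks by groups and rescale them so that the variances within each group are equal. This is a fixed invertible linear change of $[B_1:\dots:B_M]$ that affects none of the claims.

Given two structures, put $S=B^{-1}\tilde B$. Its entries are ratios of forms of equal degree. The structures are equivalent if and only if

$$S'\Lambda^{-1}S=\tilde\Lambda^{-1}\quad\text{almost everywhere}.\tag{B.1}$$

In that case, almost everywhere,

$$S_{ji}\tilde\lambda_i=\lambda_j\,(S^{-1})_{ij}\quad\text{for all }i,j.\tag{B.2}$$

By Assumption 1(ii), a ratio of forms is either identically zero or finite and nonzero almost everywhere.

### B.1 Proof of Lemma 1

If $\lambda_j=\lambda_l$ for some $l\ne j$, replace $b_j$ and $b_l$ by $(b_j\pm b_l)/\sqrt2$. This gives an equivalent structure in which no column is a multiple of $b_j$.

If $S$ is constant, (B.2) shows that each of its columns is supported on a single group. Since $S$ is invertible, some column has a nonzero $j$th entry. If shock $j$ is alone in its group, that column is a multiple of the $j$th unit vector. ∎

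### B.2 Proof of Proposition 1

Consider an equivalent structure, and suppose $S_{ji}\equiv0$. Let $\tilde b_m$ be the $i$th column of $\tilde B_m$. Setting $\alpha_1=-\theta$, $\alpha_m=1$, and the other weights to zero, the $i$th column of $S$ becomes

$$\sigma(\theta)=(B_m-\theta B_1)^{-1}(\tilde b_m-\theta\tilde b_1).$$

At a finite pole, the leading Laurent coefficient of $\sigma$ would be an eigenvector of $B_1^{-1}B_m$ with $j$th entry zero, contrary to (a). Also, $\sigma(\theta)\to B_1^{-1}\tilde b_1$ as $\theta\to\infty$. So $\sigma$ is constant, and $\tilde b_m=B_mB_1^{-1}\tilde b_1$ for every $m$. That is, the $i$th column of $S$ is constant.

A nonconstant column $i$ thus has no identically zero entry. By (B.2), every $\lambda_j/\tilde\lambda_i$ is then rational in $\alpha$, and so is every $\lambda_j/\lambda_l$. This contradicts (b), so $S$ is constant. ∎

### B.3 Proof of Theorem 1

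We first collect the generic properties of the regime matrices.

**Lemma B.1.** *Let $M=2$, and let $G$ be a diagonal matrix of nonzero forms of a common degree. For almost every $[B_1:B_2]$, the matrix $B_1$ is invertible and $\det B$ has $d$ distinct roots $\zeta_h$. The null vectors $v_h$ of $B(\zeta_h)$ are linearly independent, and:*

*(1) no $v_h$ has a zero entry;*

*(2) $G(\zeta_h)$ is invertible and $v_h'G(\zeta_h)v_h\ne0$, where the transpose involves no conjugation;*

*(3) no two of the vectors $G(\zeta_h)v_h$ are parallel.*

*Proof.* Almost everywhere, $B_1^{-1}B_2=W\operatorname{diag}(\theta)W^{-1}$ with distinct eigenvalues $\theta_h$. Then $\zeta_h=(-\theta_h,1)$, and $v_h$ is the $h$th column of $W$. Each of (1)–(3) fails only on a proper algebraic subset of the pairs $(\theta,W)\in\mathbb C^d\times GL_d(\mathbb C)$. This subset is invariant under rescaling the columns of $W$. Its image under $(\theta,W)\mapsto W\operatorname{diag}(\theta)W^{-1}$ therefore has complex dimension less than $d^2$. The image lies in the zero set of a nonzero polynomial, whose real points form a null set. ∎

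By (1), Condition (a) of Proposition 1 holds almost everywhere. If Condition (b) holds, $\Lambda$ is not exceptional, and the theorem follows from Proposition 1 and Lemma 1.

Assume from now on that all the variance ratios are rational in $\alpha$. After homogenizing and clearing denominators, $\Lambda^{-1}(\xi)$ is almost everywhere a scalar multiple of $G(\alpha(\xi))$. Here $G$ is as in (A.1), with forms in $M$ variables. The $g_a$ have a common sign almost everywhere, so a point $\alpha_0$ exists after changing the sign of $G$ if necessary. By (B.1), $S'GS$ is identically diagonal for every equivalent structure.

Parts 1–3 prove rigidity in case (ii) for $M=2$, and Part 4 does so for $M\ge3$. Lemma 1 then gives (ii). Part 5 proves (i).

**Part 1: From an equivalent structure to a frame.** Let $M=2$, let $B$ satisfy Lemma B.1, and suppose an equivalent structure has a nonconstant $S$. Let $f_i$ be the least common denominator of the $i$th column $S_i$. It is a real form of some degree $n_i$ that divides $\det B$. The columns $x_i=f_iS_i$ make up a frame with $n=\sum_in_i\ge1$.

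If $f_i(\zeta_h)=0$, then $x_i(\zeta_h)\ne0$ by minimality of $f_i$. Since $f_i$ divides $Bx_i$, the vector $x_i(\zeta_h)$ is a multiple of $v_h$. By (2) and orthogonality, no two of the $f_i$ share a root. Thus $\prod_if_i$ has $n$ distinct roots, and

$$B(\zeta)x_i(\zeta)=0\quad\text{whenever }f_i(\zeta)=0.\tag{B.3}$$

The $n$ vectors $x_i(\zeta)$ in (B.3) are linearly independent and have no zero entries.

**Part 2: Passing to a reduced frame.** Label the columns of positive degree $x_1,\dots,x_\nu$, and let $U$ be the span of the others. Its Euclidean complement $U^\perp$ has dimension $\nu$. Let $V_a\subset\mathbb R^{d_a}$ be the projection of $U^\perp$ on group $a$, and put

$$V=\bigoplus_aV_a,\qquad k_a=\dim V_a,\qquad k=\dim V.$$

For $i\le\nu$, orthogonality gives $Gx_i\in U^\perp$ at every real $\alpha$. Since $G$ is scalar on each group, the coefficients of $x_i$ lie in $V$. The properties of the vectors in (B.3) then give

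$$1\le k_a\le\nu\le n\le k.\tag{B.4}$$

Because $U^\perp\subset V$, we have $U=V^\perp\oplus(U\cap V)$ and $\dim(U\cap V)=k-\nu$. This decomposition is orthogonal for every $G(\alpha)$, since $G(\alpha)$ preserves $V$.

Represent the bilinear forms $G(\alpha)$ on $U$ by self-adjoint operators with respect to the inner product $G(\alpha_0)$. These operators commute, because the constant columns diagonalize them all. They also preserve $U\cap V$. Hence $U\cap V$ has a basis that is orthogonal for every $G(\alpha)$.

Use orthonormal coordinates in each $V_a$. This basis together with $x_1,\dots,x_\nu$ is then a $k\times k$ frame for $\operatorname{diag}(g_1I_{k_1},\dots,g_KI_{k_K})$. The frame is reduced. Indeed, a vector in $U\cap V_a$ is orthogonal to $U^\perp$, hence to its projection $V_a$, and so it is zero.

**Part 3: Counting the regime matrices.** Suppose in addition that case (i) does not apply. Note that a real linear $f_i$ gives a real eigenvalue of $B_1^{-1}B_2$. If $K=1$, then (B.4) gives $n=\nu$, so $f_1$ is linear and case (i) applies. Thus $K\ge2$.

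We claim that, given $V$ and the degrees, the columns $x_1,\dots,x_\nu$, each taken up to scale, lie in a semialgebraic family of dimension at most $(k-1)n-1$ that does not depend on $B$. For $k\ge3$, this is Lemma A.1 after removing the $k$ column scales.

If $k=2$, then $K=2$ and there are two possibilities.

- Suppose $\nu=1$. Then $Gx_1$ lies in the line $U^\perp$, so (3) forces $n=1$. The reduced frame has one linear column and one constant column without zero entries. Their orthogonality makes $g_1/g_2$ a ratio of linear forms. As $f_1$ is linear, case (i) applies, which we have excluded.
- Suppose $\nu=n=2$. Both $f_i$ are linear, so $\Lambda$ is not exceptional. The four entries of the reduced frame are nonzero linear forms with $g_1/g_2=-x_{21}x_{22}/(x_{11}x_{12})$. No factor can cancel, so $G$ determines the entries up to finitely many choices and four scalars obeying one relation. Removing the two column scales leaves dimension at most $1=(k-1)n-1$.

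This proves the claim. Now fix the finitely many discrete data. Consider the semialgebraic set of tuples consisting of the $V_a$, the $x_i$ and $f_i$ up to scale, and $[B_1:B_2]$, with the properties established above. Choose the components in turn.

- The subspaces contribute $\sum_ak_a(d_a-k_a)\le n(d-k)$ dimensions, by (B.4).
- The $x_i$ contribute at most $(k-1)n-1$.
- The $f_i$ contribute at most $n$.
- The matrices contribute at most $2d^2-dn$. Indeed, the $n$ vectors in (B.3) are linearly independent, so (B.3) consists of $dn$ independent complex linear equations in $[B_1:B_2]$.

The total is at most $2d^2-1$. The projection on $[B_1:B_2]\in\mathbb R^{2d^2}$ is therefore a null set, as required.

**Part 4: Three or more regimes.** For almost every $[B_1:\dots:B_M]$, the form $\delta=\det B$ is irreducible over $\mathbb C$. To see this, note that the reducible forms of degree $d$, together with zero, form an algebraic set. It thus suffices to give one example. Let $B_1=I_d$, let $B_2$ have ones on the superdiagonal, let $B_3$ have a one in position $(d,1)$, and set all other entries and matrices to zero. Then $\delta=\alpha_1^d\pm\alpha_2^{d-1}\alpha_3$, which is irreducible.

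Fix a two-dimensional subspace of $\mathbb R^M$ containing $\alpha_0$. Almost everywhere, the restrictions of $B$ and $G$ to this subspace satisfy Lemma B.1.

Given an equivalent structure, write $S=Y/\delta$ with $Y=\operatorname{adj}(B)\tilde B$. A column $S_i$ is constant exactly when $Y_i$ vanishes on the irreducible complex hypersurface $\mathcal V=\{\delta=0\}$. On $\mathcal V$, the matrix $\operatorname{adj}(B)$ has rank at most one. By (2), $\operatorname{adj}(B)'G\operatorname{adj}(B)$ does not vanish identically on $\mathcal V$.

Suppose two columns $S_i$ and $S_l$ are nonconstant. By irreducibility, there is a point of $\mathcal V$ at which $Y_i$, $Y_l$, and $\operatorname{adj}(B)'G\operatorname{adj}(B)$ are all nonzero. There $Y_i$ and $Y_l$ are nonzero multiples of a vector $v$ with $v'Gv\ne0$. This contradicts $Y_i'GY_l=0$.

Suppose exactly one column $S_i$ is nonconstant, and let $U$ be the span of the other $d-1$ columns. On a dense subset of $\mathcal V$, the vector $Y_i$ spans the range of $\operatorname{adj}(B)$. Hence $u'G\operatorname{adj}(B)=0$ on all of $\mathcal V$ for every $u\in U$. All the vectors $G(\zeta_h)v_h$ are then parallel, which contradicts (3). So $S$ is constant.

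**Part 5: The exceptional case.** Let $\Lambda$ be exceptional. Almost everywhere, it is a scalar multiple of $L(\alpha)$, where $L$ is block diagonal with blocks $\ell_aI_{d_a}$, $a\le K$, and the $\ell_a$ are linearly independent real linear forms. Apply Lemma B.1 with $L$ in place of $G$.

Suppose $\det B$ has a real root $\zeta$ with real null vector $v$. Let $f$ be a nonzero real linear form vanishing at $\zeta$, and put $w=L(\zeta)^{-1}v$. This vector has no zero entries. Write $w_a$ for its block in group $a$. Define $S$ by the following $d$ columns:

- the column $S_1=L(\alpha)w/f(\alpha)$;
- in each group $a$, an orthonormal basis of the complement of $w_a$ in $\mathbb R^{d_a}$;
- if $K=2$, the column $(w_1'/\|w_1\|^2,\,-w_2'/\|w_2\|^2)'$.

The constant columns form a basis of $w^\perp$ that is orthogonal for $L^{-1}$. For each such column $u$, we also have $u'L^{-1}S_1=u'w/f=0$. Moreover, $w'S_1=\sum_a\ell_a\|w_a\|^2/f\not\equiv0$, so $\det S\not\equiv0$. Hence $\tilde\Lambda=(S'\Lambda^{-1}S)^{-1}$ is diagonal and positive almost everywhere.

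The vector $BLw$ consists of quadratic forms that vanish at $\zeta$, so $f$ divides it. Thus $\tilde B=BS$ is linear in $\alpha$, and $(\tilde B,\tilde\Lambda)$ is an equivalent structure by (B.1). Since $S_1$ has a pole at $\zeta$, the original structure is not rigid.

Finally, suppose shock $j$ is alone in its group. Then $K=2$, and every column of $S$ has a nonzero entry in the other group. No column of $\tilde B$ is therefore a multiple of $b_j$. The remaining shocks are unidentified by Lemma 1, which proves (i). ∎
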